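# Cotype and the Number of Random Evaluations Needed to Approximate Banach-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** From $O(n)$ random, noise-free evaluations of a Hilbert-valued function one can compute an approximation whose mean square error is within a constant factor of the best $L^2$ error from a given $n$-dimensional space. We study the same problem for functions with values in a separable Banach space $X$. If $X$ has nontrivial type and $m\ge4n$ evaluations are allowed, the smallest factor that can be guaranteed for all $n$-dimensional spaces is $1+\sqrt{n/m}\,C_m(X)$, up to constants depending only on $X$. Here $C_m(X)$ is the cotype 2 constant of $X$ computed with $m$ vectors. For Banach lattices of finite cotype the formula holds up to a factor $\sqrt{\log m}$. For infinite-dimensional $X$ in either class, a bounded factor therefore costs $n^{q/2+o(1)}$ evaluations in the worst case, where $q$ is the cotype index of $X$. For $L^p$, $1<p<\infty$, the exact order is $n^{\max\{1,p/2\}}$. Without finite cotype the cost is at least exponential, and we construct a space of cotype 2, outside both classes, for which it is superpolynomial. We also bound the error of the ordinary discrete $L^2$ projection when $X$ is uniformly convex of power type, and show that for total degree polynomials on cubes no rule $m=cn^\gamma$ with fixed $\gamma$ works for all $L^p$.

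**Keywords** Discrete least squares · Banach-valued functions · Noise-free data · Sample complexity · Cotype · Multivariate polynomial approximation

**Mathematics Subject Classification** 41A65 · 41A10 · 46B07 · 65D15

## 1 Introduction

In uncertainty quantification one approximates a function $\phi$ of a random parameter by evaluating it at $m$ random points and fitting an expansion with $n$ terms. Each evaluation may require the solution of a differential equation. One therefore wants the smallest $m$ for which the fit is about as accurate as the best expansion with the same terms.

Migliorati, Nobile, von Schwerin and Tempone [16] treated real-valued functions of one variable with a quasi-uniform density. They showed that $m/\log m\gtrsim n^2$ makes the discrete $L^2$ projection on polynomials nearly optimal. They concluded by proposing the extension to Banach-valued functions, since in applications $\phi(y)$ is often the whole solution of a possibly nonlinear equation.

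The scalar and Hilbert-valued theories are now well developed. Cohen, Davenport and Leviatan [7] treated general approximation spaces. Chkifa et al. [6] obtained the quadratic rule for Hilbert-valued functions and all downward closed polynomial spaces under the uniform measure. Weighted sampling reduces the sample size to $O(n\log n)$ [8], and even to $O(n)$ [10]. See [1, 12] for surveys and [3] for further transfer results from scalar to Hilbert values.

These arguments rely on orthogonality in the space of values. If the scalar least-squares formula is applied to data in a Banach space $X$, it converges as $m\to\infty$ to the tensor extension of an orthogonal projection, whose norm can be of order $\sqrt n$ when $X=L^1$. The Banach-valued estimates of Adcock, Brugiapaglia, Dexter and Moraga [2] likewise lose algebraic factors compared with the Hilbert case. Woodruff and Yasuda [23] obtain sample sizes of order $n^{\max\{1,p/2\}}$, up to logarithms, for multiple-response regression in the entrywise $\ell^p$ norm. There the same exponent is used for the parameter and for the values, so the loss is a sum of scalar losses. To our knowledge, the sample size needed for a bounded optimality constant in $L^2_\rho(X)$ has not been determined for any space $X$ that is not isomorphic to a Hilbert space.

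We determine it for the classical spaces. Let $\beta_X(n,m)$ be the best optimality constant, in mean square, that $m$ evaluations can guarantee for every $n$-dimensional approximation space. Theorem 1 states that, if $X$ is separable with nontrivial type and $m\ge 4n$, then
$$\beta_X(n,m)\asymp_X 1+\sqrt{\frac nm}\;C_m(X).$$
For separable lattices of finite cotype this holds up to $\sqrt{\log m}$. The lower bound applies to all adaptive, nonlinear and randomized methods. Some resulting worst-case sample sizes are as follows.

| Space of values | Evaluations needed for a bounded constant |
|---|---|
| $L^1(0,1)$ | between $cn$ and $Cn\log (n+1)$ |
| $L^p(0,1)$, $1<p\le2$ | $\asymp n$ |
| $L^p(0,1)$, $2<p<\infty$ | $\asymp n^{p/2}$ |
| $C[0,1]$ | at least $e^{cn}-1$ |

The analysis in [16] and in most later work compares the discrete and continuous norms on the approximation space. That approach cannot give our result. In Sect. 5 we exhibit a space where $O(n)$ evaluations suffice although the comparison fails for every polynomial sample size. We use the comparison only for scalar functions, and control the $X$-valued error by averaging least-squares fits over subsamples.

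Several ingredients come from elsewhere. Averaging over subsamples is Breiman's bagging [5], and its stabilizing effect was quantified by Soloff, Barber and Willett [20, 21]. Passing from leave-one-out stability to error bounds, without uniform convergence, follows [4, 19]. Lemma 4 uses the volume sampling identities of [9]. Nearly orthogonal vectors are a standard source of lower bounds for $\ell^p$ problems [13]. The gluing of spaces in Sect. 5 is modeled on Pisier's construction [18].

Section 2 sets up the problem and states the main theorem. Section 3 proves the upper bounds, including bounds for independent points drawn from $\rho$. Section 4 proves the lower bounds, including one for total degree spaces. Section 5 contains two counterexamples, and Sect. 6 lists what remains open.

## 2 Approximation of Banach-Valued Functions from Random Points

Let $(\Gamma,\rho)$ be a probability space. Let $V$ be the span of $n$ real functions $\psi_1,\dots,\psi_n$ that are defined everywhere on $\Gamma$ and orthonormal in $L^2_\rho$. We write $|\cdot|$ for the Euclidean norm and set
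$$\psi=(\psi_1,\dots,\psi_n)^T,\qquad K(y)=|\psi(y)|^2,\qquad k_\infty=\sup_{y\in\Gamma}K(y).$$
Thus $v(y)^2\le k_\infty\|v\|^2_{L^2_\rho}$ for $v\in V$. For a downward closed polynomial space on $[-1,1]^d$ with the uniform measure, $k_\infty\le n^2$ [6].

Throughout, $X\ne\{0\}$ is a separable real Banach space, and $c_X$ denotes positive constants that depend only on $X$. The target $\phi:\Gamma\to X$ is measurable and defined everywhere, with
$$\|\phi\|^2_{L^2_\rho}:=\int_\Gamma\|\phi(y)\|^2\,d\rho(y)<\infty .$$
The approximation space and the best approximation error are
$$V_X=\Big\{\sum_{j=1}^n\psi_j\,x_j:\ x_j\in X\Big\},\qquad e(\phi)=\inf_{v\in V_X}\|\phi-v\|_{L^2_\rho}.$$

An *$m$-point method* $\mathcal A$ evaluates $\phi$ at no more than $m$ points and returns an element of $L^2_\rho(X)$. Each point, and the output, may depend measurably on the earlier values and on a random seed. The method has *optimality constant* $B$ if
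$$\mathbb E\|\phi-\mathcal A\phi\|^2_{L^2_\rho}\le B^2e(\phi)^2\qquad\text{for all }\phi. \tag{1}$$
We take the infimum of $B$ over all $m$-point methods, and then the supremum over all $(\Gamma,\rho,V)$ with $\dim V\le n$. The result is denoted by $\beta_X(n,m)$. For $B>1$, let $m_X(n,B)$ be the least $m$ with $\beta_X(n,m)\le B$, or $\infty$ if there is none.

### 2.1 Geometric Constants

Let $s_i$ be independent uniform signs and $g_i$ independent standard Gaussian variables. For $f:\{-1,1\}^N\to X$ put $\hat f(i)=\mathbb E[s_if(s)]$. Let $C_N$, $G_N$ and $L_N$ be the least constants such that, for all $x_1,\dots,x_N\in X$ and all such $f$,
$$\sum_i\|x_i\|^2\le C_N^2\,\mathbb E\Big\|\sum_is_ix_i\Big\|^2,\qquad \sum_i\|x_i\|^2\le G_N^2\,\mathbb E\Big\|\sum_ig_ix_i\Big\|^2,$$
$$\sum_i\|\hat f(i)\|^2\le L_N^2\,\mathbb E\|f\|^2. \tag{2}$$
All three are at least 1 and nondecreasing in $N$. Since $\sum_i\langle x_i^*,\hat f(i)\rangle=\mathbb E\langle\sum_is_ix_i^*,f\rangle$, the sequence $L_N$ is bounded if $X^*$ has type 2.

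Recall that $X$ has *type* $p$ if $(\mathbb E\|\sum s_ix_i\|^2)^{1/2}\le c(\sum\|x_i\|^p)^{1/p}$ for all finite families. It has *cotype* $q$ if $(\sum\|x_i\|^q)^{1/q}\le c(\mathbb E\|\sum s_ix_i\|^2)^{1/2}$. In that case Hölder's inequality gives $C_N\le cN^{1/2-1/q}$. The *cotype index* $q_X\in[2,\infty]$ is the infimum of the $q\geq 2$ for which $X$ has cotype $q$. *Nontrivial type* means type $p$ for some $p>1$.

We use the following classical results; see also [11].

- **(F1)** If $X$ has nontrivial type, then it has finite cotype, and the projections $f\mapsto\sum s_i\hat f(i)$ are bounded on $L^2(X)$ uniformly in $N$ [17]. Hence $L_N\le c_XC_N$.
- **(F2)** If $X$ has finite cotype, then Gaussian and Rademacher averages in $X$ are equivalent [15]. Hence $C_N\le c_XG_N$.
- **(F3)** If $\dim X=\infty$, then for each $N$ there are $e_1,\dots,e_N\in X$ with $\|a\|_{q_X}\le\|\sum a_ie_i\|\le2\|a\|_{q_X}$ for all $a\in\mathbb R^N$ [15].
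- **(F4)** If $X$ is a Banach lattice of finite cotype, then $(\mathbb E\|\sum s_ix_i\|^2)^{1/2}\le c_X\|(\sum|x_i|^2)^{1/2}\|$ [14, Sects. 1.d and 1.f].
- **(F5)** If $X$ is *$q$-uniformly convex*, meaning that its modulus of convexity is at least $c\varepsilon^q$ with $2\le q<\infty$, then so is $L^2(X)$ [14, Theorem 1.e.9].

### 2.2 The Optimality Constant

**Theorem 1** *Let $X$ be a separable Banach space.*

1. *For all $n,m\ge1$,*
$$\beta_X(n,m)\ge\max\Big\{1,\sqrt{\frac{n}{2\pi m}}\,G_m(X)\Big\}.$$
2. *For $m\ge4n$,*
$$\beta_X(n,m)\le1+12\sqrt{\frac nm}\,L_m(X).$$
3. *If $X$ has nontrivial type and $m\ge4n$, then*
$$\frac1{c_X}\Big(1+\sqrt{\frac nm}\,C_m(X)\Big)\le\beta_X(n,m)\le1+c_X\sqrt{\frac nm}\,C_m(X). \tag{3}$$
4. *If $X$ is a Banach lattice of finite cotype and $m\ge4n$, then (3) holds with $c_X$ replaced by $c_X\sqrt{\log m}$ in the upper bound.*

*The upper bounds are attained by methods with output in $V_X$ whose points are drawn independently of $\phi$.*

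**Corollary 1** *Let $X$ be separable and infinite-dimensional, and fix $B>1$. The following hold with constants independent of $n$.*

1. *If $q_X<\infty$, then $m_X(n,B)\ge c\,n^{q_X/2}$. If $q_X=\infty$, then $m_X(n,B)\ge e^{cn}-1$.*
2. *If $X$ has nontrivial type and cotype $q<\infty$, then $m_X(n,B)\le Cn^{q/2}$.*
3. *If $X$ is a lattice of cotype $q<\infty$, then $m_X(n,B)\le C(n\log(n+1))^{q/2}$.*
4. *If $X$ has nontrivial type, then $m_X(n,B)=O(n)$ if and only if $X$ has cotype 2.*

The table in the introduction follows, because $L^p$ has cotype $\max\{2,p\}$ and no better, has nontrivial type for $1<p<\infty$, and is a lattice, while $C[0,1]$ has no finite cotype. The proofs are completed in Sect. 4.3.

## 3 Error Analysis

Besides the upper bounds of Theorem 1, this section proves a result for the sampling model of [16]. There $Y_1,\dots,Y_m$ are independent with law $\rho$, and the discrete $L^2$ projection is
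$$\Pi^{\mathbf Y}\phi=\operatorname*{argmin}_{v\in V_X}\sum_{i=1}^m\|\phi(Y_i)-v(Y_i)\|^2 .$$
For Banach-valued data this map is nonlinear in general.

**Theorem 2** *Let $k_\infty<\infty$ and $\alpha\in(0,1)$, and let $m\ge14k_\infty\log(n/\alpha)$ be even. In each statement below, $\Sigma$ is an event of probability at least $1-\alpha$ that depends only on the points.*

1. *For every $X$, the averaged projection $\bar v$ of Sect. 3.1, built from $Y_1,\dots,Y_m$, satisfies*
$$\big(\mathbb E[1_\Sigma\|\phi-\bar v\|^2_{L^2_\rho}]\big)^{1/2}\le\Big(1+5\sqrt{\frac{k_\infty}m}\,L_m(X)\Big)e(\phi).$$
2. *If $X$ is $q$-uniformly convex and $m\ge c_Xk_\infty^{q/2}$, then*
$$\big(\mathbb E[1_\Sigma\|\phi-\Pi^{\mathbf Y}\phi\|^2_{L^2_\rho}]\big)^{1/2}\le\Big(1+c_X\Big(\frac{k_\infty^{q/2}}m\Big)^{1/(q-1)}\Big)e(\phi).$$

For $1<p\le2$, the spaces $L^p$ and $W^{1,p}$ are 2-uniformly convex. For these spaces the rule $m\gtrsim n^2\log(n/\alpha)$ thus makes $\Pi^{\mathbf Y}$ quasi-optimal on every downward closed polynomial space under the uniform measure, in any number of variables.

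The only information that we transfer from scalar functions is a pointwise bound.

**Lemma 1** *Let $y,z_1,\dots,z_M\in\Gamma$ and $a_j\ge0$. If $v(y)^2\le\sum_ja_jv(z_j)^2$ for all $v\in V$, then $\|v(y)\|^2\le\sum_ja_j\|v(z_j)\|^2$ for all $v\in V_X$.*

*Proof* Apply the hypothesis to $x^*\circ v$, where $\|x^*\|=1$ and $x^*(v(y))=\|v(y)\|$. □

### 3.1 The Averaged Projection

Fix *anchor points* $z_1,\dots,z_M$ with weights $a_j>0$, and write $\|f\|_A^2=\sum_ja_j\|f(z_j)\|^2$. Fix also a probability measure $\mu$ and a function $\omega>0$ with $\omega\,d\mu=d\rho$. Assume that
$$\omega(y)\,v(y)^2\le\kappa\|v\|_A^2\qquad\text{for all }y\in\Gamma,\ v\in V. \tag{4}$$
By Lemma 1 the same inequality holds on $V_X$.

Draw $Y_1,\dots,Y_{N-1}$ independently from $\mu$, and let $\lambda,\eta>0$. For a set $I$ of indices define
$$J_I(v)=\frac2N\sum_{i\in I}\omega(Y_i)\|\phi(Y_i)-v(Y_i)\|^2+\lambda\|\phi-v\|_A^2 .$$
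Choose $v_I\in V_X$ with $J_I(v_I)\le(1+\eta)\inf_{V_X}J_I$, as follows. If the infimum is positive, take the first suitable term of a fixed dense sequence in $V_X$. If it is zero, the data have an interpolant in $V_X$, unique by (4), and we take that. In this way $v_I$ is measurable and depends only on the functional $J_I$. The *averaged projection* is
$$\bar v=2^{-(N-1)}\sum_{I\subset\{1,\dots,N-1\}}v_I .$$
It uses $M+N-1$ evaluations.

**Proposition 1** *Assume (4) and let $t=2L_N\sqrt{\kappa/N}$. For every $v\in V_X$,*
$$\mathbb E\|\phi-\bar v\|^2_{L^2_\rho}\le(1+\eta)\Big(1+\frac{t^2}\lambda\Big)\Big(\|\phi-v\|^2_{L^2_\rho}+\lambda\|\phi-v\|_A^2\Big). \tag{5}$$

*Proof* Introduce a further independent point $Y_N$ with law $\mu$, and define $v_I$ for all $I\subset\{1,\dots,N\}$ by the same rule. Let $s$ be uniform on $\{-1,1\}^N$, independent of the points, and put $I=\{i:s_i=1\}$. Set
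$$v_i^\pm=\mathbb E_s[v_I\mid s_i=\pm1],\qquad\text{so that}\qquad v_i^+-v_i^-=2\,\mathbb E_s[s_iv_I].$$
The function $v_i^-$ is the averaged projection built from the points other than $Y_i$. It has the law of $\bar v$ and is independent of $Y_i$. Writing $\omega_i=\omega(Y_i)$, we get
$$\mathbb E\|\phi-\bar v\|^2_{L^2_\rho}=\mathbb E\,\frac1N\sum_{i=1}^N\omega_i\|(\phi-v_i^-)(Y_i)\|^2 . \tag{6}$$

Let $R=\mathbb E\|\phi-v_I\|_A^2$ and $D=\mathbb EJ_I(v_I)-\lambda R$, with expectations over both the points and $s$. Jensen's inequality gives
$$\mathbb E\,\frac1N\sum_i\omega_i\|(\phi-v_i^+)(Y_i)\|^2\le\mathbb E\,\frac2N\sum_{i\in I}\omega_i\|(\phi-v_I)(Y_i)\|^2=D .$$
Next apply (2) to the function $s\mapsto(\phi-v_I)(z_j)$, multiply by $a_j$ and sum over $j$. This yields
$$\sum_i\|\mathbb E_s[s_iv_I]\|_A^2\le L_N^2\,\mathbb E_s\|\phi-v_I\|_A^2 . \tag{7}$$
By (4) on $V_X$ and (7),
$$\mathbb E\,\frac1N\sum_i\omega_i\|(v_i^+-v_i^-)(Y_i)\|^2\le\frac{4\kappa}N\,\mathbb E\sum_i\|\mathbb E_s[s_iv_I]\|^2_A\le t^2R .$$
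The Minkowski and Cauchy–Schwarz inequalities now bound (6) by
$$\big(\sqrt D+t\sqrt R\big)^2\le(1+t^2/\lambda)(D+\lambda R).$$
Finally, $D+\lambda R=\mathbb EJ_I(v_I)\le(1+\eta)\mathbb EJ_I(v)$, and $\mathbb EJ_I(v)=\|\phi-v\|^2_{L^2_\rho}+\lambda\|\phi-v\|_A^2$. □

### 3.2 Banach Lattices

In $L^1$ the constant $L_N$ equals $\sqrt N$, so (7) is too weak. We replace it by using order bounds. Recall that finitely many vectors of a Banach lattice lie in an ideal that is lattice isomorphic to some $C(\Omega)$. Continuous positively homogeneous expressions in these vectors can therefore be formed, and compared, pointwise [14, Sect. 1.d].

The next lemma is a lattice form of the familiar level-one inequality on the discrete cube.

**Lemma 2** *Let $X$ be a lattice of finite cotype. Let $f:\{-1,1\}^N\to X$ satisfy $|f(s)|\le h$ for all $s$, where $h\in X$. For $\tau\ge1$,*
$$\sum_i\|\hat f(i)\|^2\le c_XC_N^2\,\tau^2\big(\mathbb E\|f\|^2+4e^{-\tau^2}\|h\|^2\big).$$

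*Proof* For scalar $f$ and a unit vector $a\in\mathbb R^N$, Hoeffding's inequality gives
$$\sum_ia_i\hat f(i)=\mathbb E[f\,\langle a,s\rangle]\le\tau\,\mathbb E|f|+h\,\mathbb E(|\langle a,s\rangle|-\tau)_+\le\tau\,\mathbb E|f|+2e^{-\tau^2/2}h .$$
Hence $(\sum_i|\hat f(i)|^2)^{1/2}\le\tau\,\mathbb E|f|+2e^{-\tau^2/2}h$ in $X$. Take norms, and use (F4) and the definition of $C_N$. □

Put $P=M+N$. Write $J_I(v)=\sum_l\|r_l(v)\|^2$, where the $r_l(v)$ are the residuals of $v$ multiplied by the square roots of their weights in $J_I$. The sum has at most $P$ terms. Let $H_I(v)=(\sum_l|r_l(v)|^2)^{1/2}\in X$.

**Lemma 3** *Let $X$ be a lattice. For every $u\in V_X$ there is $\tilde u\in V_X$ such that $J_I(\tilde u)\le(1+1/P)^2J_I(u)$ and*
$$|r_l(\tilde u)|\le2P^2H_I(v)\qquad\text{for all }l\text{ and all }v\in V_X .$$

*Proof* Let $u^0\in V_X$ be obtained by applying the scalar weighted least-squares formula, which is linear, to the $X$-valued data. Its pointwise optimality gives $H_0:=H_I(u^0)\le H_I(v)$ for all $v\in V_X$.

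Work in a space $C(\Omega)$ containing the data and the coefficients of $u$, and let $H=H_I(u)$. Define $\theta=\min\{1,P^2H_0/H\}$ where $H>0$, and $\theta=0$ elsewhere. Set
$$\tilde u=u^0+\theta\,(u-u^0).$$
By (4), the coefficients of $u-u^0$ are bounded pointwise by a multiple of $H$. So the coefficients of $\tilde u$ are continuous, and $\tilde u\in V_X$.

We have $r_l(\tilde u)=\theta r_l(u)+(1-\theta)r_l(u^0)$. It follows that $|r_l(\tilde u)|\le\theta H+H_0\le2P^2H_0$. Where $\theta<1$ we have $H_0\le H/P^2$, so also $|r_l(\tilde u)|\le|r_l(u)|+H/P^2$. Since $\|H\|\le\sum_l\|r_l(u)\|\le(PJ_I(u))^{1/2}$, Minkowski's inequality gives $J_I(\tilde u)^{1/2}\le(1+1/P)J_I(u)^{1/2}$. □

The correction $u\mapsto\tilde u$ is given by a continuous homogeneous formula. It is therefore measurable, and it does not depend on the order of the points.

**Proposition 2** *Let $X$ be a lattice of finite cotype. Take $\eta=1/P$ and replace each $v_I$ by $\tilde v_I$ in the definition of $\bar v$. Then (5) holds with $1+\eta$ replaced by $1+8/P$ and with $t=c_XC_N\sqrt{\kappa\log(P)/N}$.*

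*Proof* Follow the proof of Proposition 1 with $\tilde v_I$ in place of $v_I$. Let $J$ and $H$ denote $J_I$ and $H_I$ for the full set $\{1,\dots,N\}$. By Lemma 3, all weighted anchor residuals of all the $\tilde v_I$ are dominated by $h=2P^2H(v)$. Moreover $\|h\|^2\le4P^5J(v)$.

Apply Lemma 2 to each of these $M\le P$ residuals, with $\tau^2=\log(32P^7)$, and sum. In place of (7) we obtain
$$\lambda\sum_i\|\mathbb E_s[s_i\tilde v_I]\|_A^2\le c_XC_N^2\tau^2\Big(\lambda\,\mathbb E_s\|\phi-\tilde v_I\|_A^2+\frac{J(v)}{2P}\Big).$$
Since $\mathbb EJ(v)\le2\,\mathbb EJ_I(v)$, the quantity (6) is at most
$$\Big(1+\frac{t^2}\lambda\Big)\Big(\mathbb EJ_I(\tilde v_I)+\frac{\mathbb EJ_I(v)}P\Big)\le\Big(1+\frac{t^2}\lambda\Big)\Big(\Big(1+\frac1P\Big)^3+\frac1P\Big)\mathbb EJ_I(v).$$
The middle factor on the right is at most $1+8/P$. □

### 3.3 Choice of the Anchor Points

**Lemma 4** *One can draw $2n$ anchor points with weights, and choose $\mu$ and $\omega$ as functions of them, so that (4) always holds with $\kappa=8n$ and*
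$$\mathbb E\|f\|_A^2\le2\|f\|^2_{L^2_\rho}\qquad\text{for all measurable }f:\Gamma\to X .$$

*Proof* Let $d\nu=(K/n)\,d\rho$ and $\xi=\sqrt{n/K}\,\psi$. Then $|\xi|^2=n$ almost everywhere for $\nu$, and $\int\xi\xi^Td\nu=\mathrm{Id}$. For independent $z_j$ with law $\nu$, put $W_M=\sum_{j\le M}\xi(z_j)\xi(z_j)^T$. Write $(M)_r=M(M-1)\cdots(M-r+1)$. By the Cauchy–Binet formula and independence, each $r\times r$ minor of $W_M$ has expectation $(M)_r$ times the corresponding minor of the identity. Thus
$$\mathbb E\det W_M=(M)_n,\qquad\mathbb E\operatorname{adj}W_M=(M)_{n-1}\mathrm{Id}.$$

Now let $M=2n$, and draw $(z_j)$ with density $\det W_M/(M)_n$ with respect to $\nu^{\otimes M}$. We have
$$\det W_M=\det W_{M-1}+\xi(z_M)^T(\operatorname{adj}W_{M-1})\,\xi(z_M).$$
The integral of this expression over the other points does not depend on $z_M$. So each $z_j$ still has law $\nu$. With $a_j=1/(2K(z_j))$ it follows that $\mathbb E\|f\|_A^2\le\|f\|^2_{L^2_\rho}$.

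The Gram matrix of $\|\cdot\|_A$ on $V$ is $G=W_M/M$. Under the new law,
$$\mathbb E\operatorname{tr}G^{-1}\le M\,\frac{n\,(M)_{n-1}}{(M)_n}=\frac{2n^2}{n+1}<2n .$$
Condition on the event $\operatorname{tr}G^{-1}\le4n$, which has probability at least $1/2$. This at most doubles $\mathbb E\|f\|^2_A$.

Finally, let $K_A=\psi^TG^{-1}\psi$. Then $v(y)^2\le K_A(y)\|v\|_A^2$ on $V$, and $\int K_A\,d\rho=\operatorname{tr}G^{-1}$. Take $1/\omega=\frac12(1+K_A/\operatorname{tr}G^{-1})$ and $d\mu=d\rho/\omega$. Then $\omega K_A\le2\operatorname{tr}G^{-1}\le8n$. □

### 3.4 Proof of Theorem 2

We use the matrix Chernoff bound [22] as in [7]. If $M\ge7k_\infty\log(n/\alpha)$ points are drawn independently from $\rho$, then with probability at least $1-\alpha$,
$$\|v\|^2_{L^2_\rho}\le\frac2M\sum_{j=1}^Mv(Y_j)^2\qquad\text{for all }v\in V. \tag{8}$$

*Part 1.* Use the first $M=m/2$ points as anchors, with $a_j=1/M$, and let $\Sigma$ be the event (8). On $\Sigma$, condition (4) holds with $\omega=1$ and $\kappa=2k_\infty$. Apply Proposition 1 conditionally on the anchors, with $N=M+1$ and $\lambda=t$. Here $t\le4L_m\sqrt{k_\infty/m}$. Since $\mathbb E\|\phi-v\|_A^2=\|\phi-v\|^2_{L^2_\rho}$, we get
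$$\mathbb E[1_\Sigma\|\phi-\bar v\|^2_{L^2_\rho}]\le(1+\eta)(1+t)^2e(\phi)^2 .$$
A small $\eta$ gives the claim.

*Part 2.* Let $\Sigma$ be the event (8) with $M=m$. Add an independent point, so that there are $N=m+1$, and let $\Sigma_i$ be the event (8) for the $m$ points other than $Y_i$. Let $v$ minimize
$$F(u)=\sum_{j\le N}\|\phi(Y_j)-u(Y_j)\|^2$$
over $V_X$, and let $v^i$ minimize the sum $F_i$ in which the $i$th term is omitted. Minimizers exist because $\ell^2_N(X)$ is uniformly convex, and $v^i$ is unique on $\Sigma_i$. Put
$$r_i=\|(\phi-v)(Y_i)\|,\qquad \bar r^{\,2}=\frac{F(v)}N,\qquad\delta_i=\|(v-v^i)(Y_i)\|,\qquad\Delta_i^2=\sum_{j\ne i}\|(v-v^i)(Y_j)\|^2 .$$

We bound $\delta_i$ on $\Sigma_i$, and may assume $\delta_i>0$. Lemma 1 gives $\delta_i^2\le(2k_\infty/m)\Delta_i^2\le(4k_\infty/N)\Delta_i^2$.

Let $a,b\in\ell^2_m(X)$ be the residual vectors of $v$ and $v^i$ at the points other than $Y_i$. Then $\|a-b\|=\Delta_i$ and $\|b\|\le\|a\|\le\sqrt N\,\bar r$. By the minimality of $v^i$ and (F5), there is $c>0$ depending only on $X$ such that
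$$\|b\|\le\Big\|\frac{a+b}2\Big\|\le\|a\|\big(1-c(\Delta_i/\|a\|)^q\big).$$
Hence $\|a\|^2-\|b\|^2\ge c\,\Delta_i^q(\sqrt N\,\bar r)^{2-q}$. On the other hand, $F(v)\le F(v^i)$ gives
$$\|a\|^2-\|b\|^2\le\|(\phi-v^i)(Y_i)\|^2-r_i^2\le\delta_i(2r_i+\delta_i).$$
Combining these bounds,
$$\delta_i^{q-1}\le\vartheta\,\bar r^{\,q-2}(2r_i+\delta_i),\qquad\vartheta:=\frac{(4k_\infty)^{q/2}}{cN}.$$

The hypothesis on $m$ ensures $\vartheta\le1/4$. Put $\varepsilon=(4\vartheta)^{1/(q-1)}$. If $\delta_i\le2r_i$, then $\delta_i\le\varepsilon\max\{\bar r,r_i\}$. Otherwise $\delta_i^{q-2}\le2\vartheta\,\bar r^{\,q-2}$. This is impossible for $q=2$, and for $q>2$ it gives $\delta_i\le\varepsilon\bar r$. Therefore $\frac1N\sum_i1_{\Sigma_i}\delta_i^2\le2\varepsilon^2\bar r^{\,2}$.

Since $v^i$ and $\Sigma_i$ are independent of $Y_i$,
$$\mathbb E[1_\Sigma\|\phi-\Pi^{\mathbf Y}\phi\|^2_{L^2_\rho}]\le\mathbb E\,\frac1N\sum_i1_{\Sigma_i}(r_i+\delta_i)^2\le(1+\sqrt2\,\varepsilon)^2\,\mathbb E\bar r^{\,2}.$$
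Finally, $\mathbb E\bar r^{\,2}\le\inf_u\mathbb EF(u)/N=e(\phi)^2$. □

*Remark 1* Let $1/\omega=\frac12(1+K/n)$, and apply part 2 to the measure $d\rho/\omega$, the space $\sqrt\omega\,V$ and the target $\sqrt\omega\,\phi$. Then $k_\infty\le2n$. For $q>2$ and fixed $\alpha$, a single weighted least-squares fit of the kind used in [8] is thus quasi-optimal on $\Sigma$ with $O(n^{q/2})$ independent points.

## 4 Lower Bounds

In each lower bound the target depends on random signs, many of which the method never sees. An unseen sign produces an error through the inequality
$$\tfrac12\big(\|a+x\|^2+\|a-x\|^2\big)\ge\|x\|^2,\qquad a,x\in X. \tag{9}$$
When we bound the error averaged over the target, we may condition on the seed and treat the method as deterministic.

### 4.1 General Approximation Spaces

**Proposition 3** *For all $n$ and $m$, $\beta_X(n,m)^2\ge nG_m^2/(2\pi m)$.*

*Proof* Fix $x_1,\dots,x_m\in X$, not all zero, and put $x_{m+1}=\dots=x_{2m}=0$. Let $\Gamma=\{1,\dots,2m\}$ with the uniform measure. For a uniform random permutation $\varpi$ of $\Gamma$ and independent signs $\sigma_j$, set
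$$\phi(j)=\sigma_jx_{\varpi(j)} .$$

We first find a space $V$ that approximates these targets well on average. Let $b_1,\dots,b_{2m}$ be independent and uniform in $\{-1,1\}^n$. Let $V$ consist of the functions $j\mapsto\langle a,b_j\rangle$ with $a\in\mathbb R^n$, so that $\dim V\le n$. The function
$$v(j)=\frac1n\sum_i\langle b_i,b_j\rangle\,\phi(i)$$
belongs to $V_X$, and $v(j)-\phi(j)$ is the same sum restricted to $i\ne j$. For fixed $j$, the products of the coordinates of $b_i$ and $b_j$, $i\ne j$, are independent signs. Replacing signs by Gaussians costs at most a factor $\pi/2$ in the second moment, by Jensen's inequality. Hence
$$\mathbb E_b\|v(j)-\phi(j)\|^2\le\frac\pi{2n}\,\mathbb E_g\Big\|\sum_{i\ne j}g_i\phi(i)\Big\|^2\le\frac\pi{2n}\,\mathbb E\Big\|\sum_{i=1}^mg_ix_i\Big\|^2 .$$
We can therefore fix the $b_j$ so that
$$\mathbb E_{\varpi,\sigma}\,e(\phi)^2\le\frac\pi{2n}\,\mathbb E\Big\|\sum_ig_ix_i\Big\|^2. \tag{10}$$

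Now take any $m$-point method for this $V$. We may assume that it queries exactly $m$ distinct points and that a query at $j$ reveals both $\varpi(j)$ and $\sigma_j$. Whatever the adaptive rule, each new label $\varpi(j)$ is uniform among those not yet seen. So each label remains unseen with probability $1/2$. Given $\varpi$ and the revealed signs, the output is fixed and the other signs are uniform. By (9),
$$\mathbb E\|\phi-\mathcal A\phi\|^2_{L^2_\rho}\ge\frac1{4m}\sum_i\|x_i\|^2 .$$
With (1) and (10), this gives $\sum\|x_i\|^2\le(2\pi m/n)B^2\,\mathbb E\|\sum g_ix_i\|^2$. Since the $x_i$ were arbitrary, the claim follows. □

### 4.2 Total Degree Spaces

The space $V$ just used is not a polynomial space on a cube. The next theorem shows that cotype also matters for the spaces in [16]. It applies to smooth targets, and even when the error is compared with the best uniform error.

**Theorem 3** *Let $\dim X=\infty$, let $\rho$ be uniform on $[-1,1]^d$, and let $V$ be the space of polynomials of total degree at most $w$, where $w\ge1$. Assume that $d\le q_Xw$ and $m\le\frac14e^{d/512}$. For every $m$-point method there is a $C^\infty$ function $\phi$ with*
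$$\big(\mathbb E\|\phi-\mathcal A\phi\|^2_{L^2_\rho}\big)^{1/2}\ge2^{w-2}\qquad\text{and}\qquad\inf_{v\in V_X}\sup_y\|\phi(y)-v(y)\|\le1 .$$

*Proof* Take vectors $e_z$ as in (F3), indexed by $z\in\{-1,1\}^d$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $[-d/16,d/16]$ and to 1 outside $[-d/8,d/8]$. For independent signs $\sigma_z$, put
$$\phi(y)=\sum_z\sigma_z\,\chi(\langle y,z\rangle)\,\langle y,z\rangle^we_z .$$
Deleting the factors $\chi$ gives a polynomial $v\in V_X$ with
$$\sup_y\|\phi(y)-v(y)\|\le2\cdot2^{d/q_X}(d/8)^w\le2(d/4)^w .$$

The value $\phi(y)$ depends only on the signs $\sigma_z$ with $|\langle y,z\rangle|>d/16$. By Hoeffding's inequality these form a fraction at most $2e^{-d/512}$ of all the signs. Suppose that each query reveals them all. After $m$ queries, at least half of the signs are unrevealed, and they are still independent and uniform.

On the orthant containing $z$ we have $\langle y,z\rangle=\sum_i|y_i|$. This is at least $d/2$ on a subset of measure $2^{-d-1}$. If $\sigma_z$ is unrevealed, (9) shows that the conditional mean square error at each point of this subset is at least $(d/2)^{2w}$. Summing over the unrevealed $z$ gives
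$$\mathbb E\|\phi-\mathcal A\phi\|^2_{L^2_\rho}\ge\tfrac14(d/2)^{2w}.$$
The same argument applies to the targets divided by $2(d/4)^w$, and some choice of signs then gives the claim. □

For $X=L^q(0,1)$ with $q\ge2$, take $d=\lfloor qw\rfloor$ and let $w\to\infty$. Then $n=\binom{d+w}w\le(e(q+1))^w$. So a rule $m=cn^\gamma$ can give bounded optimality constants on all total degree spaces only if
$$\gamma\ge\frac q{512\log(e(q+1))}.$$
In particular, the quadratic rule fails in $L^q$ for large $q$, however the points are chosen.

### 4.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1* For part 1 it remains to show that $\beta_X\ge1$. Take $N$ points of equal mass, let $V$ be the constants, and let $\phi(j)=\sigma_jx$ with $\|x\|=1$ and random signs. Then $e(\phi)\le1$, while (9) gives a mean square error of at least $1-m/N$. Let $N\to\infty$.

For part 2 we may assume that $\dim V=n$, since the bound increases with $n$. Use the anchors of Lemma 4 and $N=m-2n+1$, so that $m/2\le N\le m$. Apply Proposition 1 with $\lambda=t/\sqrt2$ and average over the anchors. This gives
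$$\mathbb E\|\phi-\bar v\|^2_{L^2_\rho}\le(1+\eta)(1+\sqrt2\,t)^2e(\phi)^2,\qquad\sqrt2\,t=8L_N\sqrt{n/N}\le8\sqrt2\,L_m\sqrt{n/m}.$$
Since $8\sqrt2<12$, a small $\eta$ proves part 2.

Part 3 follows from parts 1 and 2, (F1) and (F2). In part 4, the lower bound follows from part 1 and (F2). The upper bound is proved like part 2, using Proposition 2 with $P=m+1$. The factor $1+8/P$ is absorbed because $C_m\sqrt{n/m}\ge1/m$. □

*Proof of Corollary 1* Testing with the vectors of (F3) gives $G_m\ge c\,m^{1/2-1/q_X}$ if $q_X<\infty$, and $G_m\ge c\sqrt{m/\log(m+1)}$ otherwise. Part 1 follows from Proposition 3. Parts 2 and 3 follow from Theorem 1 and $C_m\le c\,m^{1/2-1/q}$.

In part 4, cotype 2 suffices by part 2. Conversely, suppose that $\beta_X(n,an)\le B$ for a fixed integer $a$ and all $n$. Proposition 3 gives $G_{an}\le B\sqrt{2\pi a}$. By (F1) and (F2), the sequence $C_N$ is bounded, so $X$ has cotype 2. □

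## 5 Two Counterexamples

The first example shows that cotype alone does not determine the sample size. The second shows that Theorem 1 cannot be proved through an $X$-valued version of (8).

**Theorem 4** *There are $c>0$ and separable reflexive spaces $X$ and $X'$ with the following properties for all large $n$.*

1. *The space $X$ has cotype 2, but $\beta_X(n,m)\ge c\,n^{1/18}$ for all $m\le\exp(cn^{1/9})$.*
2. *We have $m_{X'}(n,2)=O(n)$. Nevertheless, there is a triple $(\Gamma,\rho,V)$ with $\dim V\le n$ such that, for any $m\le\exp(cn^{1/9})$ points $y_i$, some nonzero $v\in V_{X'}$ satisfies $\|v\|_{L^2_\rho}\ge c\,n^{1/18}\max_i\|v(y_i)\|$.*

### 5.1 A Norm of Type 2

For a large integer $k$, let $N$ be the largest even integer not exceeding $\exp(k^{1/4})$, so that $N\ge2k$. Put $n_k=\lceil4k^{9/4}\rceil$ and $\delta=k^{-1/8}$. There are unit vectors $u_1,\dots,u_N\in\mathbb R^{n_k}$ with
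$$|\langle u_i,u_j\rangle|\le1/k\qquad(i\ne j).$$
Indeed, normalized random sign vectors fail this condition with probability at most $N(N-1)e^{-n_k/(2k^2)}<1$.

Write $Ux=(\langle x,u_j\rangle)_{j\le N}$. By Gershgorin's theorem, the Gram matrix of any $k$ of the $u_j$ has norm at most 2. For $a\in\mathbb R^N$, let $\|a\|_{(k)}$ be the $\ell^4$ norm of its $k$ entries of largest modulus. On $\mathbb R^N\times\mathbb R^{n_k}$ define the norm
$$\|(b,x)\|_*^2=|b|^2+|x|^2+\delta^{-2}\|b-Ux\|_{(k)}^2 .$$

**Lemma 5** *The norm $\|\cdot\|_*$ has type 2 with an absolute constant $T$. Moreover, there is a nonlinear map $\mathcal E:\mathbb R^N\to\mathbb R^{n_k}$ with $\|(b,\mathcal E(b))\|_*\le3|b|$ for all $b$.*

*Proof* Given finitely many pairs $(b_l,x_l)$, put $a_l=b_l-Ux_l$ and $Q=\sum_l(|b_l|^2+|x_l|^2)$. Let $\zeta_j=\sum_la_{l,j}^2$. For any set $J$ of $k$ coordinates,
$$\sum_{j\in J}\zeta_j\le\sum_l\big(|b_l|+\sqrt2\,|x_l|\big)^2\le3Q .$$
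Let $J$ index the $k$ largest $\zeta_j$. Then $\zeta_j\le3Q/k$ for $j\notin J$.

Split $\sum_ls_la_l$ into its parts on and off $J$. Since $\ell^4$ has type 2, the squared $(k)$-norm of the first part has mean at most $\sqrt3\sum_l\|a_l\|^2_{(k)}$. For the second part, use $\|\cdot\|_{(k)}\le k^{1/4}\|\cdot\|_\infty$ and the sub-Gaussian maximal inequality. Its squared norm has mean at most
$$C\,k^{1/2}(\log N)\,Q/k\le C\delta^2Q .$$
This proves the first claim.

For the second, let $J$ index the $k$ largest $|b_j|$, and set $\mathcal E(b)=\sum_{j\in J}b_ju_j$. Then $|\mathcal E(b)|^2\le2|b|^2$. We have $|b_j|\le k^{-1/2}|b|$ off $J$, and $k^{-1}\sum_{j\in J}|b_j|\le k^{-1/2}|b|$. So every entry of $b-U\mathcal E(b)$ is at most $2k^{-1/2}|b|$ in modulus. Hence $\|b-U\mathcal E(b)\|_{(k)}\le2k^{-1/4}|b|\le2\delta|b|$, and $\|(b,\mathcal E(b))\|_*^2\le7|b|^2$. □

### 5.2 Proof of Theorem 4

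In both parts $\Gamma=\{1,\dots,N\}$ carries the uniform measure and $V$ is the range of $U$. Given $n$, we take $k=\lfloor(n/4)^{4/9}\rfloor$. Then $\dim V\le n_k\le n$. For large $n$ we also have $\delta^{-1}\ge cn^{1/18}$ and $N/2\ge\exp(cn^{1/9})$.

*Part 1.* Let $W_k$ be the space of tuples $f=(b,(x_\sigma))$, with $b\in\mathbb R^N$ and one vector $x_\sigma\in\mathbb R^{n_k}$ for each $\sigma\in\{-1,1\}^N$. Give it the norm
$$\|f\|=\max_\sigma\|(\sigma b,x_\sigma)\|_*,$$
where $\sigma b$ is the entrywise product. Let $X_k=W_k^*$, and let $X$ be the $\ell^2$-sum of the spaces $X_k$.

Define $e_j,\ v_\sigma(j)\in X_k$ by
$$\langle e_j,f\rangle=b_j,\qquad\langle v_\sigma(j),f\rangle=\langle x_\sigma,u_j\rangle .$$
Then $v_\sigma\in V_X$, and the definition of the norm gives $\|\sigma_je_j-v_\sigma(j)\|\le\delta$. Testing with $b$ equal to the $j$th unit vector and $x_\sigma=\mathcal E(\sigma b)$ shows that $\|e_j\|\ge1/3$.

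The targets $\phi_\sigma(j)=\sigma_je_j$ thus satisfy $e(\phi_\sigma)\le\delta$. By (9), a method with $m\le N/2$ has mean square error at least $1/18$ on average over $\sigma$. Hence $\beta_X(n,m)\ge\delta^{-1}/\sqrt{18}$.

It remains to show that the $X_k$ have cotype 2 with a common constant, since this passes to their $\ell^2$-sum. Let $\xi_1,\dots,\xi_r\in X_k$. Choose $f_l=(b_l,(x_{l,\sigma}))\in W_k$ with
$$\sum_l\|f_l\|^2=1,\qquad\sum_l\langle\xi_l,f_l\rangle=\Big(\sum_l\|\xi_l\|^2\Big)^{1/2}.$$
We construct $F:\{-1,1\}^r\to W_k$ with $\hat F(l)=f_l$ and $\mathbb E\|F\|^2\le C^2$, where $C$ is absolute. This suffices, because then
$$\Big(\sum_l\|\xi_l\|^2\Big)^{1/2}=\mathbb E\Big\langle\sum_ls_l\xi_l,F\Big\rangle\le C\Big(\mathbb E\Big\|\sum_ls_l\xi_l\Big\|^2\Big)^{1/2}.$$

Let $Z$ be $\mathbb R^{n_k}$ with the norm $\|x\|_Z=\|(0,x)\|_*$. Put
$$b(s)=\sum_ls_lb_l,\qquad D_\sigma(s)=\sum_ls_lx_{l,\sigma}-\mathcal E(\sigma b(s)).$$
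We have $\mathbb E|b(s)|^2\le1$ and
$$(0,D_\sigma(s))=\sum_ls_l(\sigma b_l,x_{l,\sigma})-\big(\sigma b(s),\mathcal E(\sigma b(s))\big).$$
Lemma 5 therefore gives $(\mathbb E\|D_\sigma\|_Z^2)^{1/2}\le T+3$ for each $\sigma$.

Consider the functional $g\mapsto\mathbb E\langle g,D_\sigma\rangle$ on the Rademacher sums $g=\sum_ls_lz_l^*$ with $z_l^*\in Z^*$. By Kahane's inequality [11], its norm on this subspace of $L^1(Z^*)$ is at most an absolute constant $C'$. A Hahn–Banach extension is represented by a function $D'_\sigma:\{-1,1\}^r\to Z$ with
$$\max_s\|D'_\sigma(s)\|_Z\le C',\qquad\widehat{D'_\sigma}(l)=\widehat{D_\sigma}(l)\quad\text{for all }l .$$
Set
$$F(s)=\Big(b(s),\ \big(\mathcal E(\sigma b(s))+D'_\sigma(s)\big)_\sigma\Big).$$
Then $\hat F(l)=f_l$ and $\|F(s)\|\le3|b(s)|+C'$, as required.

*Part 2.* For $I\subset\Gamma$ with $\#I=N/2$, let $Z_{k,I}$ be $\mathbb R^{n_k}$ with the norm given by
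$$\|x\|^2=|x|^2+\delta^{-2}\|1_I\,Ux\|^2_{(k)} .$$
The proof of Lemma 5, applied to $(u_j)_{j\in I}$ with $b=0$, shows that these spaces have type 2 uniformly. Let $X'$ be the $\ell^2$-sum of all the duals $Z_{k,I}^*$. Its dual has type 2, so $L_m(X')$ is bounded in $m$. Theorem 1 gives $m_{X'}(n,2)=O(n)$.

Given at most $N/2$ points of $\Gamma$, choose $I$ containing them. Let $v(j)=u_j$, regarded as an element of $Z^*_{k,I}$. Then $v\in V_{X'}$, and $\|v(j)\|\le\delta$ for $j\in I$. For $j\notin I$, the squared norm of $u_j$ in $Z_{k,I}$ is at most $1+\delta^{-2}k^{-3/2}\le2$, so $\|v(j)\|\ge1/\sqrt2$. Thus $\|v\|_{L^2_\rho}\ge1/2$, which proves the claim. □

## 6 Conclusions

For separable spaces of nontrivial type, the best optimality constant over all $n$-dimensional approximation spaces is determined by the cotype 2 constants of the space of values. For separable lattices of finite cotype the same is true up to a logarithmic factor. The extension proposed in [16] succeeds with the quadratic rule, and with the ordinary discrete projection, in $L^p$ and $W^{1,p}$ for $1<p\le2$. It fails in $L^p$ for large $p$, for every method. In spaces without finite cotype, no polynomial sample size works for all total degree spaces.

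Several questions remain open. We do not know whether the logarithm for lattices is needed, even in $L^1$. The sharp bounds concern the worst space $V$. For total degree spaces with values in $L^q$, $q>2$, we place the optimal exponent only between $cq/\log q$ and $q/2$. Theorem 4 shows that a classification of all Banach spaces requires more than cotype. Finally, we have counted evaluations only: the projection in Theorem 2, part 2, solves one convex problem, whereas the averaged projection as defined solves exponentially many.

## References

1. B. Adcock. Optimal sampling for least-squares approximation. *Found. Comput. Math.*, 25, 2025.
2. B. Adcock, S. Brugiapaglia, N. Dexter, and S. Moraga. Near-optimal learning of Banach-valued, high-dimensional functions via deep neural networks. arXiv:2211.12633.
3. F. Bartel and D. Dũng. Sampling recovery in Bochner spaces and applications to parametric PDEs. arXiv:2409.05050.
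4. O. Bousquet and A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.*, 2:499–526, 2002.
5. L. Breiman. Bagging predictors. *Mach. Learn.*, 24:123–140, 1996.
6. A. Chkifa, A. Cohen, G. Migliorati, F. Nobile, and R. Tempone. Discrete least squares polynomial approximation with random evaluations – application to parametric and stochastic elliptic PDEs. *ESAIM Math. Model. Numer. Anal.*, 49:815–837, 2015.
7. A. Cohen, M. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13:819–834, 2013.
8. A. Cohen and G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.*, 3:181–203, 2017.
9. M. Dereziński, M. Warmuth, and D. Hsu. Unbiased estimators for random design regression. *J. Mach. Learn. Res.*, 23, 2022.
10. M. Dolbeault and A. Cohen. Optimal pointwise sampling for $L^2$ approximation. *J. Complexity*, 68:101602, 2022.
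11. T. Hytönen, J. van Neerven, M. Veraar, and L. Weis. *Analysis in Banach Spaces, Volume II*. Springer, 2017.
12. D. Krieg and M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066.
13. Y. Li, R. Wang, and D. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.*, 50, 2021.
14. J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.
15. B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*, 58:45–90, 1976.
16. G. Migliorati, F. Nobile, E. von Schwerin, and R. Tempone. Analysis of discrete $L^2$ projection on polynomial spaces with random evaluations. *Found. Comput. Math.*, 14:419–456, 2014.
17. G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. *Ann. of Math.*, 115:375–392, 1982.
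18. G. Pisier. Counterexamples to a conjecture of Grothendieck. *Acta Math.*, 151:181–208, 1983.
19. S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *J. Mach. Learn. Res.*, 11:2635–2670, 2010.
20. J. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. arXiv:2301.12600.
21. J. Soloff, R. F. Barber, and R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511.
22. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.
23. D. Woodruff and T. Yasuda. Coresets for multiple $\ell_p$ regression. In *Proceedings of the 41st International Conference on Machine Learning*, 2024.
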